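# Necessary and Sufficient Depth in the Deep Ritz Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how deep a network must be for the Deep Ritz method to solve the Dirichlet problem for Poisson's equation without the curse of dimensionality. Nothing is assumed about the solution. If a Lipschitz domain is cut out nondegenerately by networks with $L$ hidden layers, then residual networks with $L+2$ blocks reach $H^1$ error $\epsilon$. The width, path norm, penalty and sample size are polynomial in the dimension, the size of the data and $1/\epsilon$. In particular, two blocks suffice on convex polytopes. One hidden layer does not suffice, even for $-\Delta u=1$ on the cube with unrestricted weights and activation functions. For $d^k\ll m\ll d^{k+1}$ we compute the limit, as $d\to\infty$, of the best squared relative $H^1$ error of $m$ neurons. It has order $k^{3/2}(2+\sqrt2)^{-k}$. Moreover, for shallow networks of polynomial width, every penalty strong enough to enforce the boundary condition drives the relative error of the method to one.

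**AMS subject classifications:** 35A35, 41A63, 65C05, 68T07

**Key words:** Deep Ritz method, Poisson's equation, residual neural networks, shallow neural networks, path norm, curse of dimensionality.

## 1 Introduction

Siipola [1] studies the statistical error of the Deep Ritz method [2] for shallow and residual networks of bounded path norm. His model problem is $-\Delta u=1$ on a ball, where the solution is a quadratic polynomial and hence a Barron function. He suggests that the analysis carries over to other bounded domains, and that both architectures are natural choices.

A bound in terms of the path norm is useful only if networks of moderate path norm come close to the solution. We show that beyond the ball the two architectures behave very differently in this respect.

### 1.1 Deep Ritz method

Let $\Omega\subset[-1,1]^d$ be a Lipschitz domain, and let $u\in H_0^1(\Omega)$ solve $-\Delta u=f$. We normalize integrals by the volume of $\Omega$:
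$$\|v\|_D^2=\frac1{|\Omega|}\int_D|v|^2,\qquad \|v\|=\|v\|_\Omega,\qquad \|v\|_\partial^2=\frac1{|\Omega|}\int_{\partial\Omega}v^2,$$
and $\|v\|_{H^1}^2=\|v\|^2+\|\nabla v\|^2$. The loss with penalty $\lambda$ is
$$\mathcal L_\lambda(v)=\frac12\|\nabla v\|^2-\frac1{|\Omega|}\int_\Omega fv+\frac\lambda2\|v\|_\partial^2 .$$
The method minimizes its sample version
$$\widehat{\mathcal L}_\lambda(v)=\frac1n\sum_{i=1}^n\Big[\frac12|\nabla v(X_i)|^2-f(X_i)v(X_i)+\frac{\lambda|\partial\Omega|}{2|\Omega|}v(Y_i)^2\Big]$$
over a set of networks. Here the $X_i$ and $Y_i$ are independent and uniform on $\Omega$ and $\partial\Omega$.

### 1.2 Error analysis

As in [1], the error splits into penalization, approximation, statistical and optimization errors. We treat the first three and keep track of the dimension.

For residual networks of a fixed depth, all three can be made small at polynomial cost (Theorems 2.1 and 2.2). For shallow networks on the cube, we determine the approximation error at polynomial widths (Theorem 2.3) and its interaction with the penalty (Theorem 2.4). Together, these results show that the least number of hidden layers which gives polynomial cost on polytopes is exactly two.

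Section 2 states the results and Section 3 compares them with earlier work. The proofs are in the appendices.

## 2 Results

We write $t_+=\max(t,0)$ and $\mathbb R_+=(0,\infty)$. For sequences indexed by $d$, $a\ll b$ means $a/b\to0$. The symbol $\asymp$ denotes equality up to absolute constant factors.

The upper bound represents $u$ by a random walk whose increments do not depend on the starting point. The increments go into the biases, so the number of steps costs width and no depth. The lower bound attaches to each function a matrix whose rank is at most the number of neurons.

### 2.1 Activation functions

**Definition 2.1.** An activation function $\sigma$ is *ReLU-like* if $\sigma(t)-t_+$ is bounded and Lipschitz, with derivative tending to zero at $\pm\infty$. It is *smooth* if in addition $\sigma'$ is Lipschitz.

Softplus, GELU, Swish and the polynomially smoothed ReLU of [1] are smooth and ReLU-like. We fix a ReLU-like $\sigma$ and put $\sigma_\tau(t)=\tau\sigma(t/\tau)$. As $\tau\to0$, we have $\sup_t|\sigma_\tau(t)-t_+|=O(\tau)$, and $\sigma_\tau(t)\to t_+$ in $H^1_{\rm loc}(\mathbb R)$.

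### 2.2 Architectures and path norms

**Definition 2.2.** A residual network with $L\ge0$ blocks is a function $v(x)=a^Th_L$, where
$$h_0=V\begin{pmatrix}x\\1\end{pmatrix},\qquad h_l=h_{l-1}+U_l\,\sigma(W_lh_{l-1}).$$
It belongs to $\mathcal F(L,N)$ if all matrix dimensions and the absolute values of all weights are at most $N$.

The path norm used in [1, 3] is
$$\|\theta\|_{\tilde{\mathcal P}}=\sum_{i=0}^L\big\||a|^T(I+c_\sigma|U_L||W_L|)\cdots(I+c_\sigma|U_{i+1}||W_{i+1}|)|U_i|\big\|_1,$$
where $U_0=V$ and $c_\sigma$ depends only on $\sigma$. On $\mathcal F(L,N)$, $N\ge2$, it is at most $N^{C(L,\sigma)}$.

For the lower bounds we use a class larger than any shallow architecture. Let $\mathcal R_m$ be the set of all functions $\sum_{i=1}^m g_i(w_i\cdot x)$ with arbitrary $w_i\in\mathbb R^d$ and arbitrary locally Lipschitz $g_i:\mathbb R\to\mathbb R$. Note that $\mathcal F(1,N)\subset\mathcal R_{N+1}$.

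### 2.3 Domains and sources

Fix an exponent $q\ge1$, put $B=[-2,2]^d$, and let $K>d$ be an integer.

**Definition 2.3.** A function on $B$ has *depth $L$ and size $K$* if it is bounded by $K$, is $K$-Lipschitz, and for each $t\in(0,1)$ lies within uniform distance $t$ of a network in $\mathcal F(L,(K/t)^q)$. The pair $(\Omega,f)$ is *$(L,K)$-admissible* if the following hold.

1. $\Omega=\{x\in B:\phi(x)<0\}$, where $\phi=\max(\phi_1,\dots,\phi_K)$ and each $\phi_l$ has depth $L$ and size $K$.
2. $f$ has depth $L+1$ and size $K$.
3. There is a $K$-Lipschitz field $Z:B\to\mathbb R^d$ with $|Z|\le K$ and
$$\phi(x-sZ(x))\le-s\qquad\text{for }x\in\overline\Omega,\quad 0\le s\le1/K.$$

**Remark 2.1.** The third condition says that the domain can be pushed into itself at a definite speed. It does not require convexity or smoothness.

- If $\phi$ is convex and $\phi(0)\le-r$, take $Z=x/r$.
- If $\phi+1$ is positively homogeneous of degree one, take $Z=x$. This allows re-entrant corners.
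- If $\nabla\phi$ is Lipschitz and $|\phi|+|\nabla\phi|$ is bounded below, take a multiple of $\nabla\phi$.

A convex polytope with $p$ facets that contains the ball $B(0,r)$ is covered with $L=0$ and $K\ge\max(p,3d/r)$. Quadratic polynomials have depth 1. So do Barron functions, with size polynomial in $d$ and their norm (see [5, Section 2.2]). Thus balls and intersections of ellipsoids have $L=1$, and Barron sources are allowed for every $L$.

### 2.4 Total error for residual networks

In this subsection $C$ depends only on $L$, $q$ and $\sigma$.

**Theorem 2.1** (Approximation at fixed depth). *Let $(\Omega,f)$ be $(L,K)$-admissible and let $0<\epsilon\le1$. There is a network $v\in\mathcal F(L+2,(K/\epsilon)^C)$, of path norm at most $(K/\epsilon)^C$, such that $\|u-v\|_{H^1}\le\epsilon$.*

**Theorem 2.2** (Total error). *Suppose in addition that $\sigma$ is smooth. Let $\lambda\ge1$, $N\ge(K\lambda)^C$, $n\ge2$ and $0<\delta<1$. With probability at least $1-\delta$, every $\widehat u\in\mathcal F(L+2,N)$ satisfies*
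$$\|\widehat u-u\|_{H^1}^2\le K^C\Big(\frac1\lambda+\widehat{\mathcal L}_\lambda(\widehat u)-\min_{\mathcal F(L+2,N)}\widehat{\mathcal L}_\lambda\Big)+N^C\sqrt{\frac{\ln(n/\delta)}n}.$$
*Hence empirical minimizers have error at most $\epsilon$ with $\lambda$, $N$ and $n$ polynomial in $K/\epsilon$ and $\ln(1/\delta)$.*

*Proof.* Both theorems are proved in Appendix A. □

### 2.5 Approximation error for shallow networks

In the rest of this section $\Omega=(-1,1)^d$ and $f=1$. This pair is $(0,3d)$-admissible. Lemma B.2 gives $\|\nabla u\|\asymp d^{-1}$ and $\|u\|\asymp d^{-2}$. So two blocks reach *relative* error $\epsilon$ at cost $(d/\epsilon)^C$.

Put $\varrho(z)=\sqrt{z^2+(1-z)^2}$ and
$$\alpha_k=\sum_{j>k}j(j+1)\int_0^1\frac{z(1-z)}{\varrho}(1-\varrho)^{j-1}dz,\qquad \alpha_k'=\sum_{j>k}\frac{(j+3)!}{3\,j!}\int_0^1z(1-z)(1-\varrho)^jdz.$$

**Theorem 2.3** (Exact error of shallow networks). *Fix an integer $k\ge0$ and let $d^k\ll m\ll d^{k+1}$. Then*
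$$\lim_{d\to\infty}\inf_{v\in\mathcal R_m}\frac{\|\nabla(u-v)\|^2}{\|\nabla u\|^2}=\alpha_k,\qquad \lim_{d\to\infty}\inf_{v\in\mathcal R_m}\frac{\|u-v\|^2}{\|u\|^2}=\alpha_k'.$$
*The limits are the same for shallow networks with $m$ neurons and activation $\sigma$. For $k\ge1$,*
$$\alpha_k\asymp k^{3/2}(2+\sqrt2)^{-k},\qquad \alpha_k'\asymp k^{5/2}(2+\sqrt2)^{-k}.$$

*Proof.* See Appendix B. □

For example, $\alpha_0=1$ and $\alpha_1=\frac32-\frac3{2\sqrt2}\ln(1+\sqrt2)\approx0.565$. In high dimension, a shallow network with $o(d^2)$ neurons therefore has relative gradient error above 75%.

In general, relative error $\epsilon$ takes
$$m=d^{(2+o(1))\ln(1/\epsilon)/\ln(2+\sqrt2)}$$
neurons, where first $d\to\infty$ and then $\epsilon\to0$. No bound $m\le C(\epsilon)d^p$ with a fixed $p$ is possible.

**Corollary 2.1.** *For shallow networks $\sum_ia_i\sigma(b_i\cdot x+c_i)$ of any width, whose path norm $\sum_i|a_i|(\|b_i\|_1+|c_i|+1)$ is polynomial in $d$, the ratio $\|\nabla(u-v)\|/\|\nabla u\|$ stays away from zero as $d\to\infty$.*

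*Proof.* A neuron of unit path norm has bounded $H^1$ norm. Let the path norm be at most $d^p$ with $p$ an integer. Sample $m=d^{2p+3}$ neurons in proportion to their contributions to the norm, as in [21]. This approximates the network within $O(d^p/\sqrt m)=o(\|\nabla u\|)$, and Theorem 2.3 applies. □

### 2.6 Locking of the boundary penalty

On the cube the boundary condition is enforced only if $\lambda\gg d$. Indeed, the minimizer $u_\lambda$ of $\mathcal L_\lambda$ over $H^1(\Omega)$ has mean $-2\mathcal L_\lambda(u_\lambda)$. Comparison with $u+1/(\lambda d)$ shows that $u_\lambda-u$ has mean at least $1/(\lambda d)$, whereas $\|u\|\asymp d^{-2}$.

The next theorem shows that shallow networks fail completely in this range of penalties.

**Theorem 2.4** (Locking). *Fix $k\ge0$ and $\beta\ge1$. Let $\lambda=\beta d$ and $d^k\ll m\ll d^{k+1}$, and put $\Gamma_d=(\inf_{\mathcal R_m}\mathcal L_\lambda)/\mathcal L_\lambda(u)$. Then*
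$$\frac1\pi\,\beta^{-2^{-k}}\le\liminf_{d\to\infty}\Gamma_d\le\limsup_{d\to\infty}\Gamma_d\le\frac8\pi\,\beta^{-2^{-k}}.$$
*If instead $m$ is bounded by a polynomial in $d$ and $\lambda\gg d$, then any $v_d\in\mathcal R_m$ with $\mathcal L_\lambda(v_d)\le\mathcal L_\lambda(0)$ satisfy $\|\nabla v_d\|/\|\nabla u\|\to0$.*

*Proof.* See Appendix B. □

## 3 Literature and discussion

E and Wojtowytsch [4] ask whether network data lead to network solutions, and how much deeper the solution must be. They show that exact representation can fail on the ball, and at a re-entrant corner it can fail at every depth. Theorem 2.1 gives a positive answer in approximate form for zero boundary values.

Barron regularity has been proved for Neumann problems on the cube [6] and, in approximate form, on the whole space [7]. For Dirichlet data, Wojtowytsch [5] obtains approximants of logarithmic norm on half-spaces and planar rectangles, with a Deep Ritz estimate on the latter. Theorem 2.3 shows that, for the source $f=1$, the polynomial bounds of [6] have no Dirichlet counterpart.

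The closest positive results in high dimension are those of Grohs and Herrmann [8] and Beznea et al. [9]. They emulate the walk on spheres under convexity or exterior ball conditions, and obtain polynomial size in the $L^2$ or uniform norm. Each step of that walk depends on the previous position, so the depth grows with the dimension and the accuracy. Our depth is fixed, which is why the path norm is polynomial. We also allow re-entrant corners and obtain the $H^1$ estimate that the Ritz loss needs.

Several tools in Appendix A are known. Freezing Monte Carlo samples into weights is the method of [10], and absorbing Gaussian shifts into biases appears in [4]. For volume penalization see [11], for domain perturbation in the energy norm see [12], and for the boundary penalty see [13]. We do not use the statistical bounds of [1]. Their proof applies the contraction lemma to an integrand that depends on $\nabla v$ as well as on $v$, and a covering argument suffices for us.

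Depth separation for specially constructed functions goes back to Eldan and Shamir [14]. Closer to our setting is the lower bound of Safran, Reichman and Valiant [15] for the maximum function on the cube, under a bound on the weights. Other separation phenomena in variational problems are studied in [16]. The staircase in Theorem 2.3 resembles the one found for linearized networks in [17], but here all weights are free.

Our rank argument adapts the partial derivative method of Nisan and Wigderson [18]. Differential operators were used to detect sums of ridge functions in [19]. Passing to the limit in the Hoeffding decomposition is in the spirit of [20].

We have not optimized the exponent $C$, and we make no claim that a training algorithm finds the empirical minimizer. The depth $L+2$ is proved to be optimal only for $L=0$.

## Appendices

## A Proofs for residual networks

The letter $P$ denotes a number of the form $K^C$, with $C=C(L,q,\sigma)$ changing from line to line. Extend $u$ by zero, and extend $Z$ to $\mathbb R^d$ by composing it with the projection onto $B$.

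Integrating $\partial_1(x_1v^2)$ over $\Omega$ gives
$$\|v\|^2\le2\|v\|_\partial^2+4\|\nabla v\|^2. \tag{A.1}$$
In particular $\|u\|_{H^1}\le P$. Define
$$\Sigma_s=\{x\in\Omega:\phi(x)>-s\},\qquad \operatorname{Res}(v)=\frac1{|\Omega|}\int_\Omega(\nabla u\cdot\nabla v-fv).$$

**Lemma A.1.** *For $0<s\le1/P$ and $v\in H^1(\mathbb R^d)$:*

*(a) $|\Sigma_s|\le Ps|\Omega|$ and $\|\nabla u\|_{\Sigma_s}^2\le Ps$;*

*(b) $\|v\|_\partial^2\le P\|v\|_D(\|v\|_D+\|\nabla v\|_D)$ for $D=\Omega$ and for $D=\Omega^c$;*

*(c) $|\operatorname{Res}(v)|\le P\|v\|_\partial$.*

*Proof.* (a) The map $T(x)=x-sZ(x)$ is a bi-Lipschitz homeomorphism of $\mathbb R^d$ with $\|DT-I\|\le Ks$ and $|\det DT-1|\le Ps$. It maps $\overline\Omega$ into $\Omega\setminus\Sigma_s$, which gives the volume bound.

The function $u_s=u\circ T^{-1}$ belongs to $H_0^1(\Omega)$ and vanishes on $\Sigma_s$. A change of variables and the Lipschitz bound for $f$ give
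$$\tfrac12\|\nabla u\|_{\Sigma_s}^2\le\tfrac12\|\nabla(u_s-u)\|^2=\mathcal L_\lambda(u_s)-\mathcal L_\lambda(u)\le Ps.$$

(b) For $x\in\partial\Omega$ and small $s$, the open ball of radius $s/K$ about $x-sZ(x)$ lies in $\Omega$. Hence $Z\cdot\nu\ge1/K$ wherever the outer normal $\nu$ exists. Apply the divergence theorem to $v^2Z$ on $D$.

(c) By density we may assume that $v$ is smooth. Put $D_s=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)<s\}\subset\Sigma_{Ks}$ and $\eta=(1-\operatorname{dist}(\cdot,\partial\Omega)/s)_+$. Since $\operatorname{Res}$ vanishes on $H_0^1(\Omega)$, part (a) gives
$$|\operatorname{Res}(v)|=|\operatorname{Res}(\eta v)|\le P\sqrt s\big(\|\nabla v\|_{D_s}+s^{-1}\|v\|_{D_s}\big)+K\|v\|_{D_s}.$$
On a Lipschitz domain, $s^{-1}\|v\|_{D_s}^2\to\|v\|_\partial^2$. This follows in graph coordinates from Rademacher's theorem and dominated convergence. Let $s\to0$. □

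For $0<h\le1$ let $R=(I-h\Delta)^{-1}$ on $\mathbb R^d$. Then $Rg(x)=\mathbb E g(x+\xi)$, where $\xi$ is a standard Gaussian vector multiplied by $\sqrt{2hE}$, and $E$ is an independent standard exponential variable.

The operator $R$ is a contraction on $L^2$ and on $L^\infty$. On both spaces $\nabla R$ has norm at most $h^{-1/2}$. For $L^2$ this is seen from the Fourier multiplier, and for $L^\infty$ from Gaussian integration by parts. Let $S_k=\xi_1+\dots+\xi_k$, with independent copies of $\xi$.

**Lemma A.2.** *Let $J=\lceil6h^{-2}\rceil$ and*
$$w_J(x)=h\sum_{k=1}^J\mathbb E\Big[f(x+S_k)\prod_{i=1}^k1_\Omega(x+S_i)\Big].$$
*Then $\|w_J-u\|_{H^1}\le Ph^{1/4}$.*

*Proof.* We have $w_J=hR\sum_{k<J}T^k(1_\Omega f)$, where now $T=1_\Omega R1_\Omega$ and the sum starts at $k=0$.

By Cauchy–Schwarz, a function supported in $|x_1|\le1$ has at most a fraction $2/\pi$ of its squared $L^2$ norm at frequencies $|\omega_1|\le1$. At the other frequencies the multiplier of $R$ is at most $1-h/2$. Thus the nonnegative operator $T$ has norm at most $1-h/6$. The full series therefore converges in $H^1(\mathbb R^d)$ to some $w$, and
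$$\|w-w_J\|_{H^1}\le Ph^{-1/2}e^{-1/h}\le Ph^{1/2}.$$

The identity $w=R(1_\Omega(hf+w))$ means that $-\Delta w+h^{-1}1_{\Omega^c}w=1_\Omega f$. Testing with $e=w-u$ and using Lemma A.1(c), we get
$$X^2:=\|\nabla e\|_{\mathbb R^d}^2+h^{-1}\|e\|_{\Omega^c}^2=-\operatorname{Res}(e)\le P\|e\|_\partial.$$
Lemma A.1(b) on $\Omega^c$ gives $\|e\|_\partial\le Ph^{1/4}X$. Hence $X\le Ph^{1/4}$, and (A.1) finishes the proof. □

*Proof of Theorem 2.1.* Let $h\le1/P$ and $s=h^2J^{-4}$. Call a quantity *polynomial* if it is at most $(K/h)^C$.

**Step 1: a random network.** Choose networks $\tilde\phi_l$ and $\tilde f$ of polynomial size within $s/4$ of $\phi_l$ and $f$ on $B$. They have a common polynomial Lipschitz constant $\Lambda\ge1$ on $\mathbb R^d$. Define
$$\psi(x)=\frac{16K\Lambda}s\Big(\sum_{l=1}^K\big(\tilde\phi_l(x)+s/2\big)_++\sum_{i=1}^d\big[(x_i-1)_++(-x_i-1)_+\big]\Big).$$
Then $\psi=0$ on $\Omega\setminus\Sigma_s$ and $\psi\ge4K$ outside $\Omega$. Everywhere, $\psi\ge2\Lambda\operatorname{dist}(\cdot,[-1,1]^d)$. Put
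$$\Psi_k(x)=\sum_{i\le k}\psi(x+S_i),\qquad G_k(x)=\big(\tilde f(x+S_k)-\Psi_k(x)\big)_+-\big(-\tilde f(x+S_k)-\Psi_k(x)\big)_+ .$$

If one of the points $x+S_1,\dots,x+S_k$ is outside $\Omega$, then
$$\Psi_k(x)\ge2K+\Lambda\operatorname{dist}(x+S_k,[-1,1]^d)\ge|\tilde f(x+S_k)|,$$
so $G_k(x)=0$. Otherwise $|G_k(x)|\le2K$, and $G_k(x)=\tilde f(x+S_k)$ unless one of the points lies in $\Sigma_s$. In all cases,
$$\Big|G_k(x)-f(x+S_k)\prod_{i\le k}1_\Omega(x+S_i)\Big|\le s+3K\sum_{i\le k}1_{\Sigma_s}(x+S_i). \tag{A.2}$$

Let $\Phi$ be obtained from $h\sum_{k\le J}G_k$ by replacing each positive part in $\psi$ and $G_k$ by $\sigma_\tau$. For a polynomial value of $1/\tau$, this changes the function by at most $s$ everywhere.

The function $\Phi$ is a residual network with $L+2$ blocks. The shifted copies of $\tilde\phi_l$ and $\tilde f$ run in parallel on separate state coordinates, and a shift changes only the last column of the input matrix. Further coordinates store $(x,1)$. Block $L+1$ completes the copies of $\tilde f$ and writes the $\Psi_k$ into unused coordinates. Block $L+2$ computes and adds the $G_k$.

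**Step 2: its mean.** Both $\Phi$ and the integrand of $w_J$ depend on $x$ and $\xi_1$ only through $x+\xi_1$. By (A.2), we therefore have $\mathbb E\Phi-w_J=Rg$ with
$$|g|\le2Js+3KJ\sum_{i=0}^{J-1}R^i1_{\Sigma_s}.$$
By Lemma A.1(a), we can write $g=g_1+g_2$ with $\sup|g_1|\le2Js$ and $\|g_2\|_{\mathbb R^d}\le PJ^2\sqrt s$. The bounds for $R$ and $\nabla R$ give
$$\|\mathbb E\Phi-w_J\|_{H^1}\le PJ^2\sqrt{s/h}=P\sqrt h .$$

**Step 3: sampling.** The supremum and the Lipschitz constant of $\Phi$ are polynomial, whatever the increments are. So an average of polynomially many independent copies of $\Phi$ has mean squared $H^1$ distance at most $h$ from $\mathbb E\Phi$. Also $\mathbb E|S_k|^2=2dhk$.

By Markov's inequality, there is a realization in which this distance is at most $2\sqrt h$ and all shifts are polynomial. It is a network with $L+2$ blocks and polynomial width and weights, and hence polynomial path norm. By Lemma A.2 its error is at most $Ph^{1/4}$. Take $h=(\epsilon/P)^4$. □

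*Proof of Theorem 2.2.* For $v\in H^1(\Omega)$ and $e=v-u$,
$$\mathcal L_\lambda(v)-\mathcal L_\lambda(u)=\tfrac12\|\nabla e\|^2+\tfrac\lambda2\|e\|_\partial^2+\operatorname{Res}(e).$$
By Lemma A.1(c), $|\operatorname{Res}(e)|\le\frac\lambda4\|e\|_\partial^2+P/\lambda$. With (A.1) and Lemma A.1(b), this yields
$$P^{-1}\|e\|_{H^1}^2-P/\lambda\le\mathcal L_\lambda(v)-\mathcal L_\lambda(u)\le P\lambda\|e\|_{H^1}^2+P/\lambda .$$
Apply the left inequality to $\widehat u$, and the right one to the network of Theorem 2.1 with $\epsilon=1/\lambda$. It remains to bound $\sup|\mathcal L_\lambda-\widehat{\mathcal L}_\lambda|$ over $\mathcal F(L+2,N)$.

After padding with zeros, the parameters range over a cube of side $2N$ and dimension at most $CN^2$. Lemma A.1(b) gives $|\partial\Omega|/|\Omega|\le P$. The network and its gradient are formed by a bounded number of matrix operations and applications of the Lipschitz maps $\sigma$ and $\sigma'$. Hence each summand of $\widehat{\mathcal L}_\lambda$ is bounded by $N^C$ and is $N^C$-Lipschitz in the parameters.

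Hoeffding's inequality and a union bound over a grid of mesh $1/n$ now bound the supremum by $N^C\sqrt{\ln(n/\delta)/n}$, with probability at least $1-\delta$. □

## B Proofs for shallow networks

### B.1 Scaling and kernels

On each of the $2^d$ orthants of the cube, set $y_i=d(1-|x_i|)$ and $V(y)=d^2v(x)$. Then $V$ is defined on $Q=(0,d)^d$, and $V\in\mathcal R_m$ if $v\in\mathcal R_m$. The solution $u$ gives the same function $U$ on every orthant.

Let $\mathbb E$ be the average over $Q$, and $\mathbb E_i$ the average over $y_i$. With $\beta=\lambda/d$, put
$$\mathcal E(V)=\mathbb E|\nabla V|^2+\frac\beta d\sum_{i=1}^d\mathbb E\big(V|_{y_i=0}\big)^2,\qquad \mathcal J(V)=\tfrac12\mathcal E(V)-\mathbb EV.$$
The quantities $d^4\|v\|^2$, $d^2\|\nabla v\|^2$ and $d^2\mathcal L_\lambda(v)$ are the averages over the orthants of $\mathbb EV^2$, $\mathbb E|\nabla V|^2$ and $\mathcal J(V)$. For a lower bound on an error or on the loss, it thus suffices to consider the best orthant.

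Let $\bar V$ be the average of $V$ over all permutations of the coordinates. This operation does not increase any of these convex functionals. The Hoeffding decomposition of $\bar V$ is
$$\bar V=\sum_{S\subset\{1,\dots,d\}}g_{|S|}(y_S),\qquad g_j=\prod_{i\le j}(I-\mathbb E_i)\prod_{i>j}\mathbb E_i\,\bar V.$$
We call the $g_j$ the *kernels* of $V$. They are symmetric and have mean zero in each variable.

Kernels and their derivatives are extended by zero to $\mathbb R_+^j$, and $\|\cdot\|_2$ is the Lebesgue $L^2$ norm there. Put $c_{d,j}=\binom djd^{-j}$, which tends to $1/j!$. Orthogonality gives
$$\mathbb E\bar V^2=\sum_jc_{d,j}\|g_j\|_2^2,\qquad \mathbb E|\nabla\bar V|^2=\sum_jc_{d,j}\|\nabla g_j\|_2^2, \tag{B.1}$$
$$\mathbb E\big(\bar V|_{y_1=0}\big)^2=\sum_j\binom{d-1}jd^{-j}\|g_j+g_{j+1}(0,\cdot)\|_2^2. \tag{B.2}$$

### B.2 The rank bound

**Lemma B.1.** *Fix $j\ge1$. Let $V_d\in\mathcal R_m$ with $m\ll d^j$, and let $g_j^d$ be its kernel of order $j$. If $\mathbb EV_d^2$ is bounded, then $g_j^d\to0$ weakly in $L^2$. If $\mathbb E|\nabla V_d|^2$ is bounded, then $\nabla g_j^d\to0$ weakly in $L^2$.*

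*Proof.* Write $V=V_d$. Fix a nonzero $\chi\in C_c^\infty(\mathbb R_+)$ with $\int\chi=0$, and put $b=\int(\chi')^2$. Let $\delta=d^{-1/2}$ and $\zeta(y)=\min(1,y/\delta,(d-y)/\delta)$.

For large $d$, the support of $\chi$ lies in $(\delta,d-\delta)$. The four functions $\chi,\chi',\zeta,\zeta'$ are then pairwise orthogonal on $(0,d)$.

For subsets $S,T\subset\{1,\dots,d\}$ of cardinality $j$, put
$$X_S=\prod_{i\in S}\chi(y_i)\prod_{i\notin S}\zeta(y_i),\qquad X_{S,T}=\Big(\prod_{i\in T}\partial_i\Big)X_S.$$
The $i$-th factor of $X_{S,T}$ is $\chi'$, $\chi$, $\zeta'$ or $\zeta$, according as $i$ lies in $S\cap T$, $S\setminus T$, $T\setminus S$ or neither set. So the functions $X_{S,T}$ are pairwise orthogonal.

We have $\mathbb E\zeta^2\le1$ and $\mathbb E\chi^2\,\mathbb E(\zeta')^2=O(d^{-3/2})$, which is at most $b/d$ for large $d$. Since $|S\setminus T|=|T\setminus S|$, it follows that $\mathbb EX_{S,T}^2\le(b/d)^j$.

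Consider the matrices
$$M_{S,T}=\mathbb E[VX_{S,T}],\qquad M'_{S,T}=\sum_{i\in S}\mathbb E[\partial_iV\,X_{S,T}].$$
Suppose first that $V=g(w\cdot y)$ with $g$ smooth. Integration by parts shows that each entry equals $\prod_{i\in T}w_i$ times a number that depends only on $S$. So both matrices have rank at most one. By mollification the same holds for locally Lipschitz $g$. For $V\in\mathcal R_m$, both ranks are therefore at most $m$.

A matrix of rank at most $m$ satisfies $(\operatorname{tr}M)^2\le m\sum M_{S,T}^2$. Bessel's inequality now gives
$$(\operatorname{tr}M)^2\le m(b/d)^j\,\mathbb EV^2,\qquad (\operatorname{tr}M')^2\le jm(b/d)^j\,\mathbb E|\nabla V|^2. \tag{B.3}$$

Next we remove the cutoff. Let $H_S=\prod_{i\in S}\chi'(y_i)$, so that $X_{S,S}=H_S\prod_{i=1}^d\zeta(y_i)$. The functions $H_S$ are pairwise orthogonal both on $Q$ and on $[\delta,d-\delta]^d$. Hence, for every family $\mathcal S$ of $j$-sets,
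$$\mathbb E\Big(\sum_{S\in\mathcal S}(H_S-X_{S,S})\Big)^2\le|\mathcal S|\Big(\frac bd\Big)^j\Big(1-\Big(1-\frac{2\delta}d\Big)^{d-j}\Big)\le2\delta|\mathcal S|\Big(\frac bd\Big)^j. \tag{B.4}$$

Under the first hypothesis, (B.3) and (B.4) give
$$c_{d,j}\langle g_j^d,(\chi')^{\otimes j}\rangle=\sum_S\mathbb E[VH_S]\to0.$$
Under the second, apply (B.4) to $\mathcal S=\{S:i\in S\}$ for each $i$, and use Cauchy–Schwarz in $i$. With $D=\partial_1+\dots+\partial_j$, we obtain
$$c_{d,j}\langle Dg_j^d,(\chi')^{\otimes j}\rangle=\sum_S\sum_{i\in S}\mathbb E[\partial_iV\,H_S]\to0.$$
In both identities, permutation invariance allows us to replace $V$ by $\bar V$.

The functions $\chi'$ are the second derivatives of functions in $C_c^\infty(\mathbb R_+)$. They form a dense subspace of $L^2(\mathbb R_+)$, because no nonzero affine function is square integrable. By polarization, their tensor powers span a dense set of symmetric functions. The sequences in question are bounded by (B.1). This proves the first claim, and in the second case it shows that $Dg_j^d\to0$ weakly.

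In the second case, any weak limit $\gamma$ of $\partial_ig_j^d$ thus satisfies $D\gamma=0$ in distributions. It is invariant under translation in the direction $(1,\dots,1)$. Since it is square integrable on $\mathbb R_+^j$, it vanishes. □

### B.3 The solution and its approximants

**Lemma B.2.** *The kernels $F_j^d$ of $U$ converge in $L^2$, together with their gradients, to functions $F_j\in H^1(\mathbb R_+^j)$. Moreover,*
$$\mathbb EU^2\to\frac{3\pi^2}4=\sum_{j\ge0}\frac{\|F_j\|_2^2}{j!},\qquad \mathbb E|\nabla U|^2\to\frac\pi2=\sum_{j\ge1}\frac{\|\nabla F_j\|_2^2}{j!}.$$
*The tails $j>k$ of these two sums are $\frac{3\pi^2}4\alpha_k'$ and $\frac\pi2\alpha_k$.*

*Proof.* Let $p_t$ solve $\partial_tp=p''$ on $(0,2d)$, with zero boundary values and $p_0=1$. Put $\mu_t=d^{-1}\int_0^dp_t$. Then
$$U=\int_0^\infty\prod_{i=1}^dp_t(y_i)\,dt,\qquad F_j^d=\int_0^\infty\mu_t^{d-j}(p_t-\mu_t)^{\otimes j}\,dt.$$
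The semigroup property gives $\mathbb E[p_tp_s]=\mu_{t+s}$ and $\mathbb E[p_t'p_s']=-\dot\mu_{t+s}$.

Let $E_t(y)=\operatorname{erfc}(y/2\sqrt t)$ and $a=\int_0^\infty E_t=2\sqrt{t/\pi}$. By the method of images,
$$1-p_t(y)=\sum_{n\ge0}(-1)^n\big[E_t(2nd+y)+E_t(2(n+1)d-y)\big].$$
For fixed $t$, it follows that $d(1-\mu_t)\to a$, and that $p_t-\mu_t\to-E_t$ and $p_t'\to-E_t'$ in $L^2$.

To dominate the integrals, use the comparison $E_t(y)\le1-p_t(y)\le E_t(y)+E_t(2d-y)$. The upper bound gives $d(1-\mu_t)\le a$. Together with the convexity of $t\mapsto\mu_t$, this implies
$$\|p_t-\mu_t\|_2^2\le C\sqrt t,\qquad \|p_t'\|_2^2\le\frac{d(1-\mu_{2t})}{2t}\le\frac C{\sqrt t}.$$
The lower bound gives $\mu_t\le e^{-c\sqrt t/d}$ for $t\le d^2$. For $t\ge d^2$, the same follows from $\mu_t\le e^{-\pi^2t/(4d^2)}$. Dominated convergence now yields the convergence of the kernels, with
$$F_j=(-1)^j\int_0^\infty e^{-2\sqrt{t/\pi}}E_t^{\otimes j}\,dt.$$

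Put $b=2\sqrt{s/\pi}$ and $r=\sqrt{a^2+b^2}$. The semigroup identity gives $\langle E_t,E_s\rangle=a+b-r$ in the limit, and a Gaussian integral gives $\langle E_t',E_s'\rangle=2/(\pi r)$. Also $dt\,ds=\frac{\pi^2}4ab\,da\,db$. Substituting $a=\ell z$, $b=\ell(1-z)$ and integrating in $\ell$, we find
$$\frac{\|F_j\|_2^2}{j!}=\iint e^{-a-b}\frac{(a+b-r)^j}{j!}\,dt\,ds=\frac{\pi^2}4\frac{(j+3)!}{j!}\int_0^1z(1-z)(1-\varrho)^jdz,$$
$$\frac{\|\nabla F_j\|_2^2}{j!}=\iint\frac{2e^{-a-b}}{\pi r}\frac{(a+b-r)^{j-1}}{(j-1)!}\,dt\,ds=\frac\pi2\,j(j+1)\int_0^1\frac{z(1-z)}\varrho(1-\varrho)^{j-1}dz.$$
The sums over $j$ are $\iint e^{-r}dt\,ds=3\pi^2/4$ and $\iint\frac2{\pi r}e^{-r}dt\,ds=\pi/2$.

Finally, $\mathbb EU^2=\iint\mu_{t+s}^d\,dt\,ds\to3\pi^2/4$, and $\mathbb E|\nabla U|^2=\mathbb EU\to F_0=\pi/2$. □

**Lemma B.3.** *Let $\gamma_0\in\mathbb R$, let $\gamma_j\in H^1(\mathbb R_+^j)$ be symmetric for $1\le j\le k$, and let $\eta>0$. There are shallow ReLU networks with $O(d^k)$ neurons that give one and the same symmetric function $V_d$ on all orthants, with the following properties. The kernels of order above $k$ vanish. The kernel of order $j\le k$ converges in $L^2$, together with its gradient, to a function within $\eta$ of $\gamma_j$ in $H^1(\mathbb R_+^j)$.*

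*Proof.* Let $\mathcal A_0=\mathbb R$. For $j\ge1$, let $\mathcal A_j$ be the span of the functions $(b-\omega\cdot y)_+$ with $b>0$ and $\omega\in\mathbb R_+^j$. These have bounded support in $\mathbb R_+^j$.

The $H^1$ closure of $\mathcal A_j$ contains the exponentials $e^{-\omega\cdot y}=\int_0^\infty(b-\omega\cdot y)_+e^{-b}db$. A smooth function of bounded support can be written as $e^{-\sum y_i}H(e^{-y_1},\dots,e^{-y_j})$, with $H$ smooth on $[0,1]^j$. Approximating $H$ by polynomials in $C^1$ shows that $\mathcal A_j$ is dense in $H^1(\mathbb R_+^j)$.

For symmetric $h_j\in\mathcal A_j$, put $V_d=\sum_{|S|\le k}h_{|S|}(y_S)$. Let $h_j^{[l]}$ be the integral of $h_j$ over its last $j-l$ variables. For large $d$, the kernel of order $l$ is
$$\sum_{j=l}^k\binom{d-l}{j-l}d^{l-j}\prod_{i\le l}(I-\mathbb E_i)\,h_j^{[l]}.$$
Since the supports are bounded, every term containing some $\mathbb E_i$ has $H^1((0,d)^l)$ norm $O(d^{-1/2})$. The limit is therefore
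$$h_l+\sum_{j>l}\frac{h_j^{[l]}}{(j-l)!}.$$
Choose $h_k,h_{k-1},\dots,h_0$ in this order, so that each limit is within $\eta$ of $\gamma_l$.

For large $d$, the identity
$$(b-\omega\cdot y_S)_+=\sum_{\varepsilon\in\{\pm1\}^S}\Big(b-d\sum_{i\in S}\omega_i(1-\varepsilon_ix_i)\Big)_+$$
holds on the whole cube, because every term with a wrong sign vanishes. So $O(d^k)$ neurons suffice. □

For each $d$, replacing the ReLU by $\sigma_\tau$ with small $\tau$ changes these networks arbitrarily little in $H^1$ and keeps their width.

*Proof of Theorem 2.3.* Take almost optimal $v_d\in\mathcal R_m$ and the best orthant. Then $\mathbb E|\nabla V_d|^2$ is bounded, and by (B.1),
$$\mathbb E|\nabla(U-V_d)|^2\ge\sum_{j>k}c_{d,j}\|\nabla F_j^d-\nabla g_j^d\|_2^2 .$$
For each $j>k$, Lemmas B.1 and B.2 show that $\nabla F_j^d-\nabla g_j^d\to\nabla F_j$ weakly. By weak lower semicontinuity and Fatou's lemma, the lower limit is at least $\frac\pi2\alpha_k$.

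Conversely, apply Lemma B.3 with $\gamma_j=F_j$. Since $m\gg d^k$, the resulting networks have at most $m$ neurons for large $d$. They satisfy
$$\mathbb E|\nabla(U-V_d)|^2=\mathbb E|\nabla U|^2+\sum_{j\le k}c_{d,j}\big(\|\nabla F_j^d-\nabla g_j^d\|_2^2-\|\nabla F_j^d\|_2^2\big)\to\frac\pi2\alpha_k+O(\eta^2).$$
Let $\eta\to0$. The same argument without gradients gives the $L^2$ statement.

The function $1-\varrho$ has a unique, nondegenerate maximum at $z=1/2$, with value $1/(2+\sqrt2)$. Laplace's method gives the orders of $\alpha_k$ and $\alpha_k'$. □

### B.4 The penalty

**Lemma B.4.** *Let $\beta\ge1$ and $d\ge4$. If $\mathbb E_A$ averages over a set $A$ of at least $d/2$ coordinates, then $\mathbb E(\mathbb E_AV)^2\le C\mathcal E(V)$ for all $V\in H^1(Q)$, with an absolute constant $C$.*

*Proof.* For $i\in A$ let $b_i=\min_{l\in A\setminus\{i\}}y_l$. The events $\{y_i<b_i\}$ partition $Q$ up to a null set. Integrating by parts in $y_i$ over $(0,b_i)$ gives
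$$\mathbb E_AV=\sum_{i\in A}\mathbb E_A\Big[\frac{b_i}d\,V|_{y_i=0}+(b_i-y_i)_+\partial_iV\Big].$$
We have $\mathbb P(b_i>t)\le e^{-t/4}$. So both $d^{-1}\sum_i\mathbb Eb_i^2$ and $\sum_i\mathbb E(b_i-y_i)_+^2=(3d)^{-1}\sum_i\mathbb Eb_i^3$ are bounded. Apply Cauchy–Schwarz and average over the remaining coordinates. □

For $g_0\in\mathbb R$ and symmetric $g_j\in H^1(\mathbb R_+^j)$, $1\le j\le k$, put $g_{k+1}=0$ and
$$\mathcal Q(g)=\sum_{j=0}^k\frac1{j!}\Big(\|\partial_1g_{j+1}\|_2^2+\beta\|g_j+g_{j+1}(0,\cdot)\|_2^2\Big).$$
By (B.1) and (B.2), this is the limiting form of $\mathcal E$.

**Lemma B.5.** *Let $\beta\ge1$ and $a=\beta^{2^{-k}}$. Then $a/4\le\inf\{\mathcal Q(g):g_0=1\}\le2a$.*

*Proof.* Let $\mathcal Q_j$ be the sum of the terms with index at least $j$. Define
$$r_k=1/\beta,\qquad r_j=1/\beta+\sqrt{(j+1)r_{j+1}}.$$
We claim that $j!\,\mathcal Q_j\ge\|g_j\|_2^2/r_j$. This is clear for $j=k$.

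On the half-line, $\|g'\|_2^2+c^2\|g\|_2^2\ge c\,g(0)^2$. So the claim for $j+1$ implies
$$j!\,\mathcal Q_j\ge\frac{\|g_{j+1}(0,\cdot)\|_2^2}{\sqrt{(j+1)r_{j+1}}}+\beta\|g_j+g_{j+1}(0,\cdot)\|_2^2\ge\frac{\|g_j\|_2^2}{r_j},$$
where the last step uses the triangle and Cauchy–Schwarz inequalities.

Since $1+2\sqrt{(j+1)(j+2)}\le4(j+1)$, downward induction gives $r_j\le4(j+1)\beta^{-2^{j-k}}$. Thus $r_0\le4/a$, which proves the lower bound.

For the upper bound, order the coordinates as $y_{(1)}\ge\dots\ge y_{(j)}$ and put
$$g_j(y)=(-1)^j\exp\Big(-\sum_{l=1}^ja^{2^{l-1}}y_{(l)}\Big).$$
Then $g_j+g_{j+1}(0,\cdot)=0$ for $j<k$. Integration over the ordered sector gives
$$\frac{\|g_j\|_2^2}{j!}\le2^{-j}a^{1-2^j},\qquad \frac{\|\nabla g_j\|_2^2}{j!}\le j2^{-j}a.$$
As $\beta=a^{2^k}$, we obtain $\mathcal Q(g)\le\big(\sum_{j\le k}j2^{-j}+2^{-k}\big)a\le2a$. □

*Proof of Theorem 2.4.* By Lemma B.2, $d^2\mathcal L_\lambda(u)\to-\pi/4$.

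**Upper bound for $\Gamma_d$.** Take almost minimizing $v_d\in\mathcal R_m$ with nonpositive loss, and the best orthant. Pass to a subsequence that realizes the lower limit of $\mathcal J(V_d)$.

Lemma B.4 with all coordinates gives $\frac12\mathcal E(V_d)\le\mathbb EV_d\le C\sqrt{\mathcal E(V_d)}$. So $\mathcal E(V_d)$ is bounded.

Now apply Lemma B.4 to $\bar V_d$ with $|A|=\lceil d/2\rceil$. It bounds $\sum_j\binom{d-|A|}jd^{-j}\|g_j^d\|_2^2$. Together with (B.1), this shows that for each fixed $j$ the kernels $g_j^d$ are bounded in $H^1((0,d)^j)$.

Along a further subsequence, the kernels of order $j\le k+1$ converge weakly in $H^1$ on bounded boxes to functions $g_j\in H^1(\mathbb R_+^j)$. Their traces converge weakly as well. Lemma B.1 gives $\nabla g_{k+1}=0$, and hence $g_{k+1}=0$. By (B.1), (B.2), lower semicontinuity and Lemma B.5,
$$\liminf\mathcal J(V_d)\ge\tfrac12\mathcal Q(g)-g_0\ge\tfrac a8g_0^2-g_0\ge-\frac2a.$$
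Thus $\limsup\Gamma_d\le8/(\pi a)$.

**Lower bound for $\Gamma_d$.** Let $\gamma$ be the explicit family from the proof of Lemma B.5, multiplied by $1/(2a)$. Then $\frac12\mathcal Q(\gamma)-\gamma_0\le-1/(4a)$.

Approximate $\gamma$ by Lemma B.3. The trace inequality on $(0,d)^j$ is uniform in $d$, so the traces of the kernels converge too. Letting $d\to\infty$ and then $\eta\to0$ in (B.1) and (B.2) gives $\liminf\Gamma_d\ge1/(\pi a)$.

**Large penalties.** Let $m$ be polynomially bounded and $\lambda\gg d$. After enlarging $m$, we may assume that $d^k\ll m\ll d^{k+1}$ for some $k$. If $\mathcal L_\lambda(v_d)\le0$, then for each fixed $\beta\ge1$ and all large $d$,
$$\inf_{\mathcal R_m}\mathcal L_{\beta d}\le\mathcal L_\lambda(v_d/2)\le-\tfrac18\|\nabla v_d\|^2.$$
Since $\mathcal L_{\beta d}(u)=-\frac12\|\nabla u\|^2$, the upper bound for $\Gamma_d$ yields
$$\limsup_{d\to\infty}\frac{\|\nabla v_d\|^2}{\|\nabla u\|^2}\le\frac{32}\pi\,\beta^{-2^{-k}}.$$
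Let $\beta\to\infty$. □
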